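# Minimax Limits of Adaptive Chart Review for Surrogate Assisted Logistic Risk Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hou, Guo and Cai (2021) obtain root-$n$ inference for a dense risk model from $n$ randomly labeled records among $N$, provided the sparsity $s$ of an imputation model satisfies $s\log p=o(\sqrt n)$. We determine how far this can be improved by choosing which records to label. We take a binary outcome, possibly mis-specified logistic working models and their sub-Gaussian regularity conditions, with $p\ge n$ predictors, at most $p$ surrogates, $4\le s\le n^{1-\varepsilon}$ and $p^{C(\varepsilon)}\le N\le\exp(n^{\varepsilon/10})$. The minimax length of a confidence interval for any standardized linear prediction is then of order
$$\frac1{\sqrt n}+\frac sn\log\Big(1+\frac{\sqrt d}{s}\Big).$$
Here $d=p$ for the best design that selects records before seeing any label, just as for random labeling, and $d=p/\log N$ for the best sequential design. Two waves of labeling attain the sequential rate. In this range, the square-root sparsity condition can be dropped when $p=O(n\log N)$, and no labeling scheme improves its order when $p\ge n^{1+\varepsilon}$.

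## 1 Introduction

In electronic health record (EHR) studies, predictors $X$ and surrogates $S$ such as diagnosis codes are available for every patient. The outcome $Y$ is known only after a clinician has read the chart. The number $n$ of reviewed charts is therefore far below the number $N$ of records, and often below the number $p$ of predictors.

Hou, Guo and Cai (2021), henceforth HGC, proposed surrogate assisted semi-supervised (SAS) learning for this situation. They allow the risk model for $Y$ given $X$ to be dense. A working imputation model for $Y$ given $(X,S)$ must be $s$-sparse, and neither model has to be correct. When $N$ is large and there are at most $p$ surrogates, their estimator has squared error $O_p(s\log p/n)$. Their debiased prediction is asymptotically normal under the much stronger condition $s\log p=o(\sqrt n)$.

These results concern charts drawn at random. An investigator, however, sees all $N$ records before ordering a review, and can revise the plan as labels arrive. We ask whether this freedom weakens the sparsity condition.

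For randomly sampled labels, Cai and Guo (2017) and Cai, Guo and Ma (2023) proved that square-root sparsity is needed in supervised linear and binary regression with unknown design. Inference on predictions has been studied by Guo et al. (2021) and, under mis-specification, by Liang and Tan (2025). Ying et al. (2026) treat semi-supervised inference. The function $(s/n)\log(1+\sqrt p/s)$ is familiar from sparse quadratic functionals (Collier, Comminges and Tsybakov, 2017). Such functionals enter regression in Kong and Valiant (2018) and Chen, Liu and Mukherjee (2024).

Work on selecting labels mainly optimizes a first-order variance or prediction criterion (Tan and Heagerty, 2022; Zrnic and Candès, 2024; Ma and Candès, 2026; Park and Lee, 2026). Limits on adaptivity are known for sparse estimation with designed measurements (Arias-Castro, Candès and Davenport, 2013). They are also known for testing and learning halfspaces from a Gaussian pool (Balcan et al., 2012; Diakonikolas, Kane and Ma, 2024). The closest analogue of our result is in local privacy, where interaction improves the estimation of a quadratic functional (Butucea, Rohde and Steinberger, 2023). We know of no earlier minimax rate for high-dimensional confidence intervals with labels selected sequentially from a finite pool.

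Under the conditions in the abstract, we find that selection based on predictors and surrogates alone gains at most a constant factor. A second wave that uses the labels of the first divides the effective dimension by $\log N$. Further waves do not improve the rate. The gain is logarithmic for a polynomial pool, but one wave may need an exponentially larger pool to match it. For $p\asymp n\log n$ and $s\asymp n^{3/4}$, two waves give root-$n$ intervals with $N$ polynomial in $n$, whereas one wave requires $\log N\gtrsim\sqrt n\log n$.

Our estimator corrects the SAS prediction by a higher-order expansion, in the spirit of Robins et al. (2008). The new ingredient is a sampling weight for the quadratic term with a large second moment and a small first absolute moment. The unlabeled records absorb the former, and the labeling error depends only on the latter. Our lower bound uses the attenuation of logistic coefficients by omitted covariates (Gail, Wieand and Piantadosi, 1984). It reveals these covariates one at a time and bounds the quadratic variation of each likelihood ratio uniformly over all ordered selections. Uniform control over subsets of a pool appears in the halfspace papers above. Martingale analysis of adaptive likelihood ratios appears in Chen, Huang, Li and Liu (2022).

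Section 2 defines the problem, Section 3 gives the procedure and Section 4 states the results. The paper is theoretical, and all proofs are in the Supplementary Material.

## 2 Settings and Notations

Let $(Y_i,W_i)$, $i\le N$, be i.i.d., with $Y\in\{0,1\}$ and $W=(X^\top,S^\top)^\top$. The predictor $X\in\mathbb R^{p+1}$ includes the intercept $X_0=1$, and $S\in\mathbb R^q$ with $q\ge1$. For $g(t)=1/(1+e^{-t})$, define the risk and imputation parameters by
$$E[X\{Y-g(\beta_0^\top X)\}]=0,\qquad E[W\{Y-g(\gamma_0^\top W)\}]=0. \tag{1}$$
The target is $\theta=x^\top\beta_0$, where $x=x_{\rm new}/\|x_{\rm new}\|$ is a given unit vector. An interval for $\theta$ yields one for the predicted risk $g(x_{\rm new}^\top\beta_0)$.

All $W_i$ are observed, and a design reveals at most $n$ of the $Y_i$. We consider four nested classes of designs.

- The *random* design labels records $1,\dots,n$.
- A *one-wave* design selects records using $W_1,\dots,W_N$ and independent randomization.
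- A *two-wave* design selects two batches, and the second may also depend on the labels of the first.
- A *sequential* design may use all earlier labels for each selection.

For a class $\mathcal D$ of designs and a class $\mathcal P$ of distributions, let
$$\mathcal L_{\mathcal D}=\inf\ \sup_{P\in\mathcal P}E_P\,|\mathrm{CI}|.$$
The infimum is over designs in $\mathcal D$ and intervals that cover $\theta$ with probability at least $1-\alpha$ for every $P\in\mathcal P$. The level $\alpha\in(0,1/4]$ is fixed.

**Notations.** We write
$$L=\log N,\qquad \psi_n(d)=\frac sn\log\Big(1+\frac{\sqrt d}s\Big),$$
so that $\min(s,\sqrt d)/n\lesssim\psi_n(d)\le\sqrt d/n$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices and multilinear maps. The Frobenius norm is $\|\cdot\|_F$ and the sub-Gaussian norm is $\|\cdot\|_{\psi_2}$. Limits are taken as $n\to\infty$, and $p,q,s,N,x$ and $P$ may vary with $n$. Constants $c,C$ depend only on $\alpha$ and on the numbers $M,\varepsilon$ of Section 4.1.

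## 3 Methodology

Let $K=\lceil2/\varepsilon\rceil$ and choose an integer $m$ with $nL^{-1/4}\le m\le n/(2K+6)$. The first wave labels $n-m$ records at random. Split them into blocks $\mathcal I_0,\dots,\mathcal I_{K+1}$ of size $m$ and a main block $\mathcal I_*$ of size $n_*=n-(K+3)m$. Split the other records into sets $\mathcal U_1,\mathcal U_2,\mathcal U_3$ of size at least $N/4$.

We describe a two-wave procedure, for which we set $\ell=L$, and a version with random labels, for which we set $\ell=1$.

### 3.1 Expansion around the SAS Estimator

Compute the SAS estimators $\hat\gamma,\hat\beta$ from $\mathcal I_0\cup\mathcal U_1$. That is, fit a logistic Lasso of $Y$ on $W$, impute the missing outcomes, and fit a logistic Lasso of the result on $X$. Then keep only the $s$ entries of $\hat\gamma$ that are largest in absolute value. With these estimators held fixed, define
$$r=Y-g(\hat\beta^\top X),\quad R=rX,\quad\Delta=ER,\quad \mu=E[X\{g(\hat\gamma^\top W)-g(\hat\beta^\top X)\}],$$
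$$H=E[g'(\hat\beta^\top X)XX^\top],\qquad G=E[g'(\hat\gamma^\top W)WW^\top],$$
$$B_j(v_1,\dots,v_j)=\frac1{j!}E\Big[g^{(j)}(\hat\beta^\top X)\,X\prod_{l\le j}X^\top v_l\Big].$$
Let $G_X$ consist of the rows of $G$ that belong to $X$. Define multilinear maps by $F_1(v)=H^{-1}v$ and
$$F_k(v_1,\dots,v_k)=-H^{-1}\sum_{j=2}^k\ \sum_{k_1+\dots+k_j=k}B_j(F_{k_1},\dots,F_{k_j}). \tag{2}$$
Here each $k_l\ge1$, and $F_{k_1},\dots,F_{k_j}$ act on consecutive groups of the arguments. These maps give the Taylor expansion of $\beta_0-\hat\beta$ in powers of $\Delta$. Hats on $\mu,H,G,B_j,F_k$ mean that expectations are replaced by averages over $\mathcal U_2$.

### 3.2 Corrections from the First Wave

Let $\bar R_l$ be the average of $R$ over $\mathcal I_l$. The linear correction is
$$T_1=x^\top\hat H^{-1}\Big[\hat\mu+\frac1{n_*}\sum_{i\in\mathcal I_*}X_i\{Y_i-g(\hat\gamma^\top W_i)\}\Big].$$
The next step depends on the dimension.

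*Case $p\le\ell s^2$.* Set $\Pi=I$ and $T_3=\sum_{k=3}^Kx^\top\hat F_k(\bar R_1,\dots,\bar R_k)$.

*Case $p>\ell s^2$.* Set $T_3=0$ and compute
$$\bar\delta=\hat G^{-1}\frac1m\sum_{i\in\mathcal I_{K+1}}W_i\{Y_i-g(\hat\gamma^\top W_i)\}.$$
Let $J$ index the $d_0=\lceil\ell s^2\rceil$ largest values of $|\bar\delta_j|$. Let $\Pi$ be the orthogonal projection onto the span of $\hat\mu$ and the columns of $\hat G_X$ indexed by $J$.

In both cases, let $\hat Q$ be the symmetric matrix of the bilinear form $x^\top\hat F_2$, and put
$$Q=\hat Q-(I-\Pi)\hat Q(I-\Pi)=\Pi\hat Q+(I-\Pi)\hat Q\Pi .$$
Then $\operatorname{rank}Q\le C\min(p,\ell s^2)$. It remains to estimate $\Delta^\top Q\Delta$. With random labels we use $T_2=\bar R_1^\top Q\bar R_2$.

### 3.3 Selection of the Second Wave

Let $d=\max(m,\operatorname{rank}Q)$ and $\lambda=(c_0Lm/d)^{1/2}$. Let $a_{-K},\dots,a_K$ solve the Vandermonde system
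$$\sum_ja_jj^k=1\{k=1\},\qquad0\le k\le2K. \tag{3}$$
Give a record with predictor $v$ the weight
$$w(v)=\frac{1\{\|Qv\|^2\le C_0d\}}{\lambda}\sum_{j=-K}^Ka_j\prod_{i\in\mathcal I_1}\Big(1+\frac{j\lambda}m\,v^\top QR_i\Big). \tag{4}$$
The constants $C_0$ and $c_0\le1$ are fixed in Lemma 1.

Draw $i_1,\dots,i_m$ independently from $\mathcal U_3$ with probabilities proportional to $|w(X_i)|$, and label these records. Set
$$T_2=\frac{\bar w}m\sum_{l=1}^mr_{i_l}\operatorname{sgn}w(X_{i_l}),\qquad\bar w=\frac1{|\mathcal U_3|}\sum_{i\in\mathcal U_3}|w(X_i)|, \tag{5}$$
with $T_2=0$ if $\bar w=0$. The final estimator is
$$\hat\theta=x^\top\hat\beta+T_1+T_2+T_3.$$

To see the purpose of (4), note that random labeling uses the weight $v^\top Q\bar R_1$, whose noise can be of order $\sqrt{d/m}$. The weight $w(v)$ has nearly the same mean over the first wave, but its expected absolute value is of order at most $\sqrt{d/(mL)}$.

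## 4 Theory

### 4.1 Assumptions

**Assumption 1.** The class $\mathcal P$ consists of the distributions for which (1) has solutions, $\|\gamma_0\|_0\le s$, and the following hold for a constant $M$.

a) $\|W\|_{\psi_2}\le M$.

b) The eigenvalues of $H_0=E[g'(\beta_0^\top X)XX^\top]$ and $E[g'(\gamma_0^\top W)WW^\top]$ are at least $1/M$.

c) For $\rho=n/N$ and all unit vectors $v$,
$$E[(v^\top X)^2\{Y-(1-\rho)g(\gamma_0^\top W)-\rho g(\beta_0^\top X)\}^2]\ge1/M.$$

These are the assumptions of HGC for the logistic link. Neither $\beta_0$ nor $u_0=H_0^{-1}x$ has to be sparse. We take $M$ larger than an absolute constant, so that $\mathcal P$ contains the Gaussian examples of Section A.2.

**Assumption 2.** For a constant $\varepsilon\in(0,1)$,
$$p\ge n,\qquad q\le p,\qquad4\le s\le n^{1-\varepsilon},\qquad p^{2K+4}\le N\le\exp(n^{\varepsilon/10}).$$

The lower bound on $N$ makes the estimation of unlabeled moments negligible, and we have not optimized it. The procedure is tuned using $s$, $M$ and $\varepsilon$.

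### 4.2 Limit on Estimation

Selection cannot improve the rate of estimation, however large the pool is.

**Proposition 1.** Let $p\ge n$, $s\ge4$, $s\log p=o(n)$ and $N\ge n$. For large $n$, every sequential design and every estimator $\tilde\beta$ satisfy
$$\sup_{P\in\mathcal P}P\{\|\tilde\beta-\beta_0\|^2\ge c\,s\log(p/s)/n\}\ge1/3.$$

The proof is a standard application of Fano's inequality. Under Assumption 2 the bound matches the rate of HGC. The gain below therefore cannot come from a faster pilot estimator.

### 4.3 Inference with Two Waves

Let $\varphi=u_0^\top X\{Y-g(\gamma_0^\top W)\}$ and $V=E\varphi^2$.

**Theorem 1 (Upper bound).** Under Assumptions 1 and 2, for $\ell=L$ and for $\ell=1$,
$$\hat\theta-\theta=\frac1{n_*}\sum_{i\in\mathcal I_*}\varphi_i+O_p\{\psi_m(p/\ell)\}+o_p(n^{-1/2}),$$
uniformly over $P\in\mathcal P$ and unit vectors $x$.

**Corollary 1.** Suppose also that $\psi_n(p/L)=o(n^{-1/2})$, which holds whenever $p=o(n\log N)$. If $m/n\to0$ slowly enough, the two-wave estimator satisfies $\sqrt{n/V}\,(\hat\theta-\theta)\to N(0,1)$ in distribution.

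The variance $V$ differs from the SAS variance of HGC by $O(n/N)$. So, when $p=o(n\log N)$, a second wave of $o(n)$ charts extends their limit law from $s=o(\sqrt n/\log p)$ to $s\le n^{1-\varepsilon}$ with no increase in asymptotic variance.

### 4.4 Minimax Comparison of Labeling Designs

**Theorem 2 (Lower bound).** Let $p\ge n$, $s\ge4$, $s\log p=o(n)$ and $N\ge n$. For large $n$ and every unit vector $x$,
$$\mathcal L_{\rm seq}\gtrsim n^{-1/2}+\psi_n(p/L),\qquad \mathcal L_{\rm one}\gtrsim n^{-1/2}+\psi_n(d_1),$$
where $d_1=\min(p,\ np/L,\ p^2/L^2)$. Both bounds hold even if the distribution of $W$ is known.

Theorem 2 places no upper limit on $N$. In the range of Assumption 2 it matches Theorem 1.

**Theorem 3 (Minimax length).** Under Assumptions 1 and 2, for every unit vector $x$,
$$\mathcal L_{\rm random}\asymp\mathcal L_{\rm one}\asymp\frac1{\sqrt n}+\psi_n(p),\qquad \mathcal L_{\rm two}\asymp\mathcal L_{\rm seq}\asymp\frac1{\sqrt n}+\psi_n\Big(\frac p{\log N}\Big).$$

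We note three consequences. The first two are under Assumption 2.

First, let $p\ge n^{1+\varepsilon}$. Then $\psi_n(p/L)\asymp s\log p/n$ for $s\le\sqrt n$, and $\psi_n$ increases with $s$. Root-$n$ intervals therefore exist if and only if $s\log p=O(\sqrt n)$. The order of the HGC condition is optimal among all labeling schemes.

Second, let $s/\sqrt n\to\infty$. With one wave, root-$n$ intervals exist if and only if $p=O(n)$. With two or more waves, they exist if and only if $p=O(n\log N)$.

Third, let $s/\sqrt n\to\infty$ and $p/n\to\infty$, with $s\log p=o(n)$ and arbitrary $N$. By Theorem 2, a one-wave root-$n$ interval requires $d_1=O(n)$, and hence $\log N\gtrsim p/\sqrt n$. Taking $p\asymp n\log n$ gives the separation stated in the introduction.

## References

Arias-Castro, E., Candès, E. and Davenport, M. (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory* 59.

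Balcan, M.-F., Blais, E., Blum, A. and Yang, L. (2012). Active property testing. *FOCS*.

Butucea, C., Rohde, A. and Steinberger, L. (2023). Interactive versus noninteractive locally differentially private estimation: two elbows for the quadratic functional. *Ann. Statist.* 51.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cai, T. T., Guo, Z. and Ma, R. (2023). Statistical inference for high-dimensional generalized linear models with binary outcomes. *JASA* 118.

Chen, S., Huang, B., Li, J. and Liu, A. (2022). Tight bounds for quantum state certification with incoherent measurements. *FOCS*.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. Preprint.

Collier, O., Comminges, L. and Tsybakov, A. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.

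Davis, B. (1970). On the integrability of the martingale square function. *Israel J. Math.* 8.

Diakonikolas, I., Kane, D. and Ma, M. (2024). Active learning of general halfspaces: label queries vs membership queries. *NeurIPS*.

Gail, M., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* 71.

Guo, Z., Rakshit, P., Herman, D. and Chen, J. (2021). Inference for the case probability in high-dimensional logistic regression. *JMLR* 22.

Hou, J., Guo, Z. and Cai, T. (2021). Surrogate assisted semi-supervised inference for high dimensional risk prediction. arXiv:2105.01264.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Liang, L. and Tan, Z. (2025). Debiased prediction inference with non-sparse loadings in misspecified high-dimensional regression models. arXiv:2507.10944.

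Ma, V. and Candès, E. (2026). Optimized labeling resource allocation for prediction-assisted inference via OPAL. arXiv:2606.03211.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Park, S. and Lee, S. (2026). Surrogate-assisted optimal sampling for risk prediction under measurement constraints. arXiv:2606.03477.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Tan, W. K. and Heagerty, P. (2022). Surrogate-guided sampling designs for classification of rare outcomes from electronic medical records data. *Biostatistics* 23.

Wainwright, M. (2019). *High-Dimensional Statistics*. Cambridge University Press.

Ying, C., Deng, S., Ning, Y., Zhao, J. and Zhang, H. (2026). Dependable exploitation of high-dimensional unlabeled data in an assumption-lean framework. arXiv:2603.27869.

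Zrnic, T. and Candès, E. (2024). Active statistical inference. *ICML*.

# Supplementary Material

Appendix A proves the main results from four lemmas, which are stated and proved in Appendix B. Appendix C states the existing results (E1)–(E5) that we use.

## A Proofs of Main Results

### A.1 Proof of Theorem 1 and Corollary 1

We argue along an arbitrary sequence of distributions and loadings, which gives uniformity.

**Part 1: Pilot and expansion.** Let $e_n^2=s\log p/m$. Assumption 2 gives $e_n^2\le n^{-\varepsilon}L^{5/4}$, and hence
$$L^3e_n^2\le n^{-\varepsilon/2},\qquad(\sqrt Le_n)^K\le n^{-1/2},\qquad L^6\le m. \tag{A.1}$$
By (E1), $h=\beta_0-\hat\beta$ and $\delta=\gamma_0-\hat\gamma$ have norm $O_p(e_n)$. Truncating $\hat\gamma$ at most doubles its error and makes $\delta$ $2s$-sparse.

All derivatives of $g$ are bounded and $W$ is sub-Gaussian. Thus $\|B_j\|\le C$, $\|\Delta\|\le C\|h\|$ and $\|H-H_0\|\le C\|h\|$, with the analogous bound for $G$. With probability tending to one, $H$ and $G$ have bounded inverses. By (1) and Taylor's theorem,
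$$h=H^{-1}\Delta-H^{-1}\sum_{j=2}^KB_j(h,\dots,h)+O(\|h\|^{K+1}).$$
Substituting this identity into itself and using (2) gives, by induction on $K'\le K$,
$$h=\sum_{k\le K'}F_k(\Delta,\dots,\Delta)+O(\|h\|^{K'+1}). \tag{A.2}$$

Each entry of $\hat\mu,\hat H,\hat G,\hat B_j$ has conditional variance $O(1/N)$. The Frobenius errors are therefore $O_p(p^{(K+1)/2}N^{-1/2})=O_p(p^{-(K+3)/2})$. By (2), the same bound holds for $\|\hat F_k-F_k\|$. All sample averages to which these maps are applied have norm $O_p(\sqrt p)$. Removing the hats from $\hat\mu,\hat H,\hat F_k$ in the corrections thus costs $O_p(1/p)=o_p(n^{-1/2})$. Also, $\|Q\|\le C$ with probability tending to one.

**Part 2: Linear term.** Condition on the pilot. Up to the error just bounded, $T_1-x^\top H^{-1}\Delta$ is the centered average of $x^\top H^{-1}X_i\{Y_i-g(\hat\gamma^\top W_i)\}$ over $\mathcal I_*$. This summand differs from $\varphi_i$ by $O_p(e_n)$ in $L^2$, and $E\varphi=0$. By Chebyshev's inequality,
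$$T_1-x^\top F_1(\Delta)=\frac1{n_*}\sum_{i\in\mathcal I_*}\varphi_i+o_p(n^{-1/2}).$$

**Part 3: Terms of order at least three.** If $p>\ell s^2$, use (A.2) with $K'=2$. The remainder is $O_p(e_n^3)$, and
$$e_n^3=(s/m)\,e_n\log p\le s/m\lesssim\psi_m(p/\ell).$$

If $p\le\ell s^2$, use $K'=K$. The remainder is $o_p(n^{-1/2})$ by (A.1). Write $\bar R_l=\Delta+\xi_l$ and expand $x^\top F_k(\bar R_1,\dots,\bar R_k)$ by multilinearity, for $3\le k\le K$. The term with no $\xi_l$ is the one required by (A.2).

A term with one $\xi_l$ is a linear functional of $\xi_l$ with norm $O_p(e_n^2)$. It is therefore $O_p(e_n^2/\sqrt m)=o_p(n^{-1/2})$.

For the remaining terms, put $t_n^2=\sqrt p/m$, so that $\|E\xi_l\xi_l^\top\|_F\le Ct_n^2$. By Lemma 2, a term with $j\ge2$ noise arguments is $O_p(e_n^{k-j}t_n^j)$. Here $t_n^2\le\sqrt Le_n^2$, so $e_n+t_n=o(L^{-1/2})$ by (A.1). Since $k\ge3$, the term is
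$$O_p\{t_n^2(e_n+t_n)\}=O_p(\sqrt{p/\ell}/m)=O_p\{\psi_m(p/\ell)\}.$$

**Part 4: Screening.** We show that $\Delta^\top(\hat Q-Q)\Delta=O_p\{\psi_m(p/\ell)\}$. Only the case $p>\ell s^2$ needs an argument.

By (1) and Taylor's theorem, $\bar\delta=\delta+b+\xi$, where $\|b\|=O_p(e_n^2)$. Conditionally on the pilot and $\mathcal U_2$, the coordinates of $\xi$ satisfy $E\exp(m\xi_j^2/C)\le2$. Two applications of Jensen's inequality give
$$E\,\frac1{d_0}\sum_{j\in J}\frac{m\xi_j^2}C\le E\log\Big(\frac1{d_0}\sum_{j}e^{m\xi_j^2/C}\Big)\le\log\frac{6p}{d_0}.$$

Let $t=\min_{j\in J}|\bar\delta_j|$. Since $s\ge4$, at least $d_0-2s\ge d_0/2$ elements of $J$ lie outside the support of $\delta$. Hence $t^2\le4(\|b\|^2+\sum_{j\in J}\xi_j^2)/d_0$. For $j\notin J$ we have $|\delta_j|\le t+|b_j|+|\xi_j|$. Summing over the support of $\delta$ and using $e_n^4\le s/m$ yields
$$\|\delta_{J^c}\|^2=O_p\Big(\frac sm\log\frac{6p}{d_0}\Big)=O_p\{\psi_m(p/\ell)\}.$$

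Again by (1), $\Delta=\mu+G_X\delta+O(\|\delta\|^2)$. Therefore $\|(I-\Pi)\Delta\|\le C\|\delta_{J^c}\|+O_p(e_n^2)$. The claim follows from $|\Delta^\top(\hat Q-Q)\Delta|\le\|\hat Q\|\,\|(I-\Pi)\Delta\|^2$.

**Part 5: Quadratic term.** Condition on the pilot and $Q$, which are independent of $\mathcal I_1,\mathcal I_2$ and $\mathcal U_3$. For $\ell=1$, $T_2$ is unbiased for $\Delta^\top Q\Delta$, with variance at most $C(\|\Delta\|^2/m+\operatorname{rank}(Q)/m^2)$. For $\ell=L$, Lemma 1 and (A.1) give
$$T_2-\Delta^\top Q\Delta=O_p\Big(\frac{\min(\sqrt{p/L},s)}m+\frac1{\sqrt{mL}}+\frac1n\Big).$$
In both cases the error is $O_p\{\psi_m(p/\ell)\}+o_p(n^{-1/2})$. Combining Parts 1–5 proves the theorem.

For the corollary, choose $m=o(n)$ in the permitted range with $(n/m)\psi_n(p/L)=o(n^{-1/2})$. Then $n_*/n\to1$. Assumption 1 makes $\varphi$ uniformly sub-Gaussian and keeps $V$ away from zero, so Lyapunov's central limit theorem applies. ∎

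### A.2 Proof of Theorem 2

**Part 1: A family of distributions.** Let $X_1,\dots,X_p$ be independent standard normal variables. Replacing $x$ by $-x$ if necessary, assume $x_0\ge0$. Let $\mathcal H$ index the $\lceil p/2\rceil$ largest of $|x_1|,\dots,|x_p|$.

- If $x_0\ge1/2$, put $D=1$ and $\kappa=x_0$.
- Otherwise, put $D=x_{\mathcal H}^\top X_{\mathcal H}/\|x_{\mathcal H}\|$ and $\kappa=\|x_{\mathcal H}\|$.

In both cases $\kappa\ge1/2$. Let $S_1-D,S_2,\dots,S_q$ be further independent standard normal variables. This fixes the law of $W$.

Take $k\le s-2$ and $\tau>0$ with $k\tau^2\le1$. Let $\xi_1,\dots,\xi_k$ be unobserved uniform signs, drawn independently for each record. Draw $Y$ as Bernoulli with mean $g(\eta)$, where
$$\eta=S_1+\tau\sum_{l\le a}\sigma_l\operatorname{sgn}X_{J_l}+\tau\sum_{a<l\le k}\xi_l,\qquad0\le a\le k. \tag{A.3}$$
Here $J_1,\dots,J_a$ are distinct slope indices on which $D$ does not depend, and $\sigma_l\in\{-1,1\}$. By Lemma 3, these distributions belong to $\mathcal P$.

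Let $\mathbb P_a$ be the law of the observed data when the $\sigma_l$ are uniform and the $J_l$ are drawn uniformly without replacement from $\{1,\dots,p\}\setminus\mathcal H$.

**Part 2: Separation of the targets.** Suppose $k\tau^2\to0$. By Lemma 3,
$$\beta_0^\top X=bD\quad(a=0),\qquad\beta_0^\top X=b'D+\beta_*\sum_{l\le k}\sigma_lX_{J_l}\quad(a=k).$$
The numbers $b'$ and $\beta_*\ge c\tau$ do not depend on $(J,\sigma)$.

Let $Z$ be an independent standard normal variable and set $\Psi(b,v)=E[Dg(bD+vZ)]$. Then $0<\partial_b\Psi\le1/4$. The law of $(D,Y)$ is the same for $a=0$ and $a=k$. Hence (1) gives
$$\Psi(b,0)=E[DY]=\Psi(b',v_*),\qquad v_*=\sqrt k\beta_*.$$
Since $E[DY]\to E[Dg(S_1)]>\Psi(0,0)$, and $\|\beta_0\|\le C$ by Lemma 3, we have $c\le b\le C$.

By Stein's identity, $\partial_v\Psi(b,v)=vE[Dg''(bD+vZ)]$. The function $t\mapsto Eg'(t+vZ)$ is even and log-concave, so this derivative is nonpositive for $v\ge0$. For small $v$ it is at most $-cv$, because $E[Dg''(bD)]\le-c$ and $g'''$ is bounded. As $v_*\ge c\sqrt k\tau$, we obtain
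$$\Psi(b',v_*)-\Psi(b,v_*)=\Psi(b,0)-\Psi(b,v_*)\ge ck\tau^2.$$
Thus $b'-b\ge ck\tau^2$.

The target equals $\theta^0=\kappa b$ when $a=0$. It equals $\kappa b'+\beta_*\sum_l\sigma_lx_{J_l}$ when $a=k$, and the last sum is symmetric under the prior. Therefore $\theta\ge\theta^0+ck\tau^2$ with prior probability at least $1/2$.

**Part 3: The second-order term.** Let $d=p/L$ for sequential designs and $d=d_1$ for one-wave designs. If $d<n$, then $\psi_n(d)\le n^{-1/2}$ and Part 4 suffices. So assume $d\ge n$.

Write $t=n\tau^2$. By Lemma 4 and the triangle inequality, there is $c_1\in(0,1)$ such that $\mathrm{TV}(\mathbb P_0,\mathbb P_k)\le1/16$ whenever $ke^t\le c_1\sqrt d$. Choose
$$(k,t)=\begin{cases}(s-2,\ \log(c_1\sqrt d/s)),&s\le c_1\sqrt d/e,\\(\lfloor c_1\sqrt d/e\rfloor-2,\ 1),&\text{otherwise.}\end{cases}$$
In both cases $k\tau^2=kt/n\asymp\psi_n(d)$, which tends to zero.

Under $\mathbb P_k$, a valid interval contains a point at or above $\theta^0+ck\tau^2$ with probability at least $(1-\alpha)/2\ge3/8$. Under $\mathbb P_0$ it does so with probability at least $5/16$, and it contains $\theta^0$ with probability at least $3/4$. Its expected length under $\mathbb P_0$ is therefore at least $ck\tau^2/16$.

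**Part 4: The parametric term.** Compare $\eta=S_1$ with $\eta=S_1+\omega\operatorname{sgn}S_1$, where $\omega=c/\sqrt n$. Lemma 3 covers both distributions. We use the bound
$$\mathrm{KL}\{\mathrm{Ber}(g(t)),\mathrm{Ber}(g(t'))\}\le(t-t')^2/8. \tag{A.4}$$
By the chain rule, the divergence under any sequential design is at most $n\omega^2/8$. For small $c$, the total variation distance is at most $1/16$.

The derivative of $E[DY]$ at $\omega=0$ is $E[D\operatorname{sgn}(S_1)g'(S_1)]$. This is a positive constant: either $D=1$ and $S_1\sim N(1,1)$, or $E(D\mid S_1)=S_1/2$. Since $\partial_b\Psi\le1/4$, the two targets differ by at least $c\omega$. The coverage argument of Part 3 gives length at least $c/\sqrt n$. ∎

### A.3 Proof of Theorem 3

Take $m=\lfloor n/(2K+6)\rfloor$. By Theorem 1, the interval $\hat\theta\pm C\{n^{-1/2}+\psi_n(p/\ell)\}$ has uniform coverage $1-\alpha$ for large $C$ and $n$. Assumption 2 gives $L\le\sqrt n\le\sqrt p$, so $d_1=p$. Theorem 2 and the nesting of the design classes finish the proof. ∎

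### A.4 Proof of Proposition 1

Use (A.3) with $D=1$, $a=k=s-2$ and all $\sigma_l=1$. Form $k$ disjoint groups of $B=\lfloor p/k\rfloor$ coordinates, and draw $J_l$ uniformly and independently from group $l$. Take $\tau^2=\log B/n$. By Lemma 3, the slopes of $\beta_0$ equal $\beta_*\ge c\tau$ at the $J_l$ and vanish elsewhere.

Fix all locations except $J_l$. By (A.4), each of the $B$ possible laws is within divergence $n\tau^2/8$ of the law obtained by deleting the $l$th term from $\eta$. By Fano's inequality, any guess of $J_l$ fails with probability at least $1/2$ for large $B$.

Guess $J_l$ by the position of the largest entry of $\tilde\beta$ in its group. Each failure contributes at least $\beta_*^2/2$ to the squared error. The number of failures is at most $k$ and has mean at least $k/2$. It is therefore at least $k/4$ with probability at least $1/3$. ∎

## B Auxiliary Results

### B.1 Upper Bound

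In this subsection the pilot is fixed.

**Lemma 1 (Second wave).** Let $Q$ be a fixed symmetric matrix with $\|Q\|\le C$, and let $d=\max(m,\operatorname{rank}Q)$. Suppose $L^3\|\Delta\|^2\le1$, $L^6\le m$ and $N\ge m^2$. There are constants $C_0,c_0$ such that, for large $m$, the estimator (5) satisfies
$$E|T_2-\Delta^\top Q\Delta|\le C\Big\{\frac{\sqrt{d/L}}m+(\sqrt L\|\Delta\|)^{2K}\Big\}.$$

*Proof.* Note that $\lambda^2\le L$ and $1/(\lambda\sqrt m)\asymp\sqrt{d/L}/m$. Let $\chi(v)$ be the indicator in (4). A $1/2$-net of the unit sphere in the range of $Q$ can be chosen with at most $5^d$ points. A union bound over this net lets us fix $C_0$ with $P\{\chi(X)=0\}\le e^{-d}$.

Put $A(v)=v^\top Q\Delta$ and $y(v)=K\lambda|A(v)|$. Then $\|y(X)\|_{\psi_2}\le C\lambda\|\Delta\|\le C$. Define
$$\bar U=\frac1{|\mathcal U_3|}\sum_{i\in\mathcal U_3}r_iw(X_i),\qquad U=E[rw(X)\mid R_i,\ i\in\mathcal I_1].$$
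We bound $T_2-\bar U$, $\bar U-U$, the bias of $U$ and its variance in turn.

*Labeling error.* Given the complete data, $T_2$ has mean $\bar U$ and variance at most $\bar w^2/m$. Hence $E|T_2-\bar U|\le E|w(X)|/\sqrt m$.

Fix $v$ with $\chi(v)=1$. Using independence and $|1+u|\le1+u+2u^4$, each product in (4) has expected absolute value at most
$$\exp\{y(v)+C\lambda^4d^2/m^3\}\le\exp\{y(v)+CL^2/m\}.$$
Thus $E|w(X)|\le C/\lambda$, and $E|T_2-\bar U|\le C/(\lambda\sqrt m)$.

*Pool error.* For the same $v$, each product has second moment at most
$$\exp\{2y(v)+C'\lambda^2d/m\}=e^{2y(v)}N^{C'c_0},$$
where $C'$ does not depend on $c_0$. Choose $c_0=\min\{1,1/(2C')\}$. Then
$$E(\bar U-U)^2\le4Ew(X)^2/N\le C\lambda^{-2}N^{-1/2}\le C/(\lambda^2m).$$

*Bias.* Write $R_i=\Delta+\epsilon_i$ and expand the products:
$$\lambda w(v)=\chi(v)\sum_{T\subseteq\mathcal I_1}\Big(\frac\lambda m\Big)^{|T|}\phi_{|T|}(v)\prod_{i\in T}v^\top Q\epsilon_i,$$
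$$\phi_k(v)=\sum_ja_jj^k\Big(1+\frac{j\lambda A(v)}m\Big)^{m-k}.$$
The binomial theorem and (3) give
$$|\phi_0-\lambda A|\le Cy^{2K+1}e^y,\qquad|\phi_1-1|+|\phi_2|\le Cye^y,\qquad|\phi_k|\le CK^ke^y. \tag{B.1}$$
Let $f_k=r\chi(X)\phi_k(X)$. Then $EU=Ef_0/\lambda$, while $E[rA(X)]=\Delta^\top Q\Delta$. Consequently
$$|EU-\Delta^\top Q\Delta|\le C\|\Delta\|(\lambda\|\Delta\|)^{2K}+Ce^{-d/2},$$
which is within the stated bound.

*Variance from the first wave.* Let $\Gamma=Q\operatorname{Cov}(R)Q$, so that $\|\Gamma\|\le C$ and $\|\Gamma\|_F\le C\sqrt d$. Terms indexed by different sets $T$ are orthogonal. With primes denoting an independent record,
$$\lambda^2\operatorname{Var}U=\sum_{k=1}^m\binom mk\Big(\frac\lambda m\Big)^{2k}E[f_kf_k'(X^\top\Gamma X')^k].$$

By (B.1), $\|E[f_1X]\|\le C\sqrt L\|\Delta\|+Ce^{-d/2}$. The term $k=1$ is therefore at most $C(L^2\|\Delta\|^2+Le^{-d})/m\le C/m$.

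For $k\ge2$, the Cauchy–Schwarz inequality and (E2) bound the $k$th term by
$$\frac{(\lambda^2/m)^k}{k!}\,Ef_k^2\,(Ck\sqrt d)^k\le Ef_k^2\,(CL/\sqrt m)^k.$$
By (B.1), $Ef_2^2\le CL\|\Delta\|^2$, so the term $k=2$ is at most $CL^3\|\Delta\|^2/m\le C/m$. Also $Ef_k^2\le CK^{2k}$, so the terms with $k\ge3$ sum to at most $CL^3m^{-3/2}\le C/m$. Hence $\operatorname{Var}U\le C/(\lambda^2m)$. ∎

**Lemma 2 (Higher-order terms).** For a random vector $V$, let $\nu(V)=\|EVV^\top\|_F^{1/2}$. If $\|H^{-1}\|\le C$ and $V_1,\dots,V_k$ are independent, with $k\le K$, then
$$\{E(x^\top F_k(V_1,\dots,V_k))^2\}^{1/2}\le C\prod_{l\le k}\nu(V_l).$$

*Proof.* The quantity $\nu(V)$ is the Schatten 4-norm of the map $a\mapsto a^\top V\in L^2$. It therefore satisfies the triangle inequality and $\nu(H^{-1}V)\le C\nu(V)$. Also $E(x^\top V)^2\le\nu(V)^2$.

Let $\Sigma_l=EV_lV_l^\top$ and $V=B_j(V_1,\dots,V_j)$. For any matrix $A$, Hölder's inequality and (E2) give
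$$|E\,V^\top AV|\le C\,E\Big[|X^\top AX'|\prod_{l\le j}|X^\top\Sigma_lX'|\Big]\le C\|A\|_F\prod_{l\le j}\|\Sigma_l\|_F.$$
Taking the supremum over $\|A\|_F=1$ shows that $\nu(V)\le C\prod_l\nu(V_l)$. In (2), the arguments of each $B_j$ depend on disjoint groups of inputs and are thus independent. The result follows by induction on $k$. ∎

### B.2 Lower Bound

**Lemma 3 (Membership in $\mathcal P$).** Let $W$ be as in Section A.2. Let $\eta$ be given by (A.3), or by $S_1+\omega\operatorname{sgn}S_1$ with $0\le\omega\le1/2$.

(i) If $M$ exceeds an absolute constant, the distribution belongs to $\mathcal P$, and $\|\beta_0\|\le C$.

(ii) We have $\beta_0^\top X=bD+\beta_*\sum_{l\le a}\sigma_lX_{J_l}$, where the sum is empty for the second form of $\eta$. The coefficients do not depend on $(J,\sigma)$, and $\beta_*\ge c\tau$ if $a\ge1$.

*Proof.* The eigenvalues of $EWW^\top$ lie in $[1/3,3]$, and every linear form in $W$ is normal or constant. This gives Assumption 1a. It also gives $P(|v^\top W|\ge c)\ge1/2$ for unit $v$. Since $E\eta^2\le4$, the event $\{|v^\top W|\ge c,\ |\eta|\le4\}$ has probability at least $1/4$.

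The expected logistic loss at $\gamma$ is therefore at least
$$E[\min\{g(\eta),1-g(\eta)\}\,|\gamma^\top W|]\ge c\|\gamma\|.$$
It is strictly convex and equals $\log2$ at zero. So $\gamma_0$ exists, is unique and has bounded norm. The same holds for $\beta_0$.

The same event shows that $E[g'(\eta)(v^\top X)^2]\ge c$. This implies Assumption 1c, because $g'(\eta)$ is the variance of $Y$ given $(W,\xi)$. Repeating the argument with $\gamma_0^\top W$ or $\beta_0^\top X$ in place of $\eta$, and a larger cutoff, gives Assumption 1b.

The mean $E(Y\mid W)$ depends only on $W^\circ=(1,S_1,X_{J_1},\dots,X_{J_a})$, and $E(W\mid W^\circ)$ is linear in $W^\circ$. The population logistic fit on $W^\circ$ thus solves all the equations for $\gamma_0$. Hence $\|\gamma_0\|_0\le a+2\le s$, which proves (i).

Likewise, $\beta_0^\top X$ is a linear combination of $1$, $D$ and the $X_{J_l}$. When $D$ is normal, the law is unchanged by negating all non-intercept coordinates of $W$ and replacing $Y$ by $1-Y$. The intercept then vanishes by uniqueness. The variables $\sigma_lX_{J_l}$ are exchangeable, and their joint law with $(D,Y)$ does not depend on $(J,\sigma)$. This gives the form in (ii).

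Finally, put $\eta'=\eta-\tau\sigma_1\operatorname{sgn}X_{J_1}$. By Stein's identity and (1),
$$\beta_*\,Eg'(\beta_0^\top X)=E[\sigma_1X_{J_1}Y]=\frac{E[g(\eta'+\tau)-g(\eta'-\tau)]}{\sqrt{2\pi}}\ge c\tau.$$
Since $g'\le1/4$, we have $\beta_*\ge c\tau$. ∎

**Lemma 4 (Revealing one covariate).** Let $t=n\tau^2$, $k\le\sqrt p$ and $1\le a\le k$. For large $p$,
$$\mathrm{TV}(\mathbb P_{a-1},\mathbb P_a)\le Ce^t/\sqrt d,$$
where $d=p/L$ for any sequential design and $d=d_1$ for any one-wave design.

*Proof.* We may assume that the design labels exactly $n$ distinct records. By convexity, we may also fix $(J_l,\sigma_l)_{l<a}$. Expectations below refer to the resulting law, in which $\xi_a$ is hidden. Let $\mathcal J$ be the set of possible values of $J_a$, so that $p/4\le|\mathcal J|\le p$.

Let $f_\pm(y\mid W)$ be the conditional probability of $Y=y$ given $W$ and $\xi_a=\pm1$. Define
$$u=\frac{f_+(Y\mid W)-f_-(Y\mid W)}{f_+(Y\mid W)+f_-(Y\mid W)}.$$
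Then $E(u\mid W)=0$. Since $\log g$ and $\log(1-g)$ are 1-Lipschitz, $|u|\le\tanh\tau\le\tau$.

For the $i$th labeled record, write $u_i$ for its value of $u$ and $z_{ij}$ for the sign of its $j$th predictor. The law of the pool and the design probabilities cancel in the likelihood ratio, which equals
$$\frac1{2|\mathcal J|}\sum_{\sigma=\pm1}\sum_{j\in\mathcal J}\prod_{i\le n}(1+\sigma u_iz_{ij}). \tag{B.2}$$

*Sequential designs.* The two signs can be treated separately and in the same way, so take $\sigma=1$. Define
$$\Lambda_i=\Big(\prod_{l\le i}(1+u_lz_{lj})\Big)_{j\in\mathcal J},\qquad Z_i=\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\Lambda_{ij},\qquad\zeta_i=\frac{\langle\Lambda_{i-1},z_i\rangle}{\|\Lambda_{i-1}\|}.$$
Both $\Lambda_i$ and $Z_i$ are martingales for the filtration generated by the pool, the randomization and the first $i$ revealed labels. Moreover,
$$Z_i-Z_{i-1}=u_i\zeta_i\|\Lambda_{i-1}\|/|\mathcal J|.$$
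Since $E\Lambda_{nj}^2\le(1+\tau^2)^n\le e^t$, Doob's inequality gives $E\max_i\|\Lambda_i\|^2\le4pe^t$.

The variables $\zeta_i$ can be computed from the complete data along any ordered $n$-tuple of distinct records. For a deterministic tuple, $z_i$ is a vector of independent uniform signs, independent of the earlier records. Conditionally on those records, $Ee^{\zeta_i^2/4}\le\sqrt2$. There are at most $N^n$ tuples, so Jensen's inequality yields
$$E\max_{\rm tuples}\sum_{i\le n}\zeta_i^2\le4\log(N^n2^{n/2})\le6nL.$$
The maximum dominates the value on the tuple chosen by the design. By (E3) and the Cauchy–Schwarz inequality,
$$E|Z_n-1|\le\frac{C\tau}p\,(4pe^t)^{1/2}(6nL)^{1/2}\le C\sqrt{te^tL/p}\le Ce^t\sqrt{L/p}.$$

*One-wave designs.* Given the pool and the randomization, the selected set $I$ is fixed and the $u_i$ are independent and centered. Averaging over $\sigma$ removes the terms of odd degree from (B.2). Its conditional variance is therefore at most $|\mathcal J|^{-2}\|\sum_{j\in\mathcal J}\Phi_j\|^2$, where
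$$\Phi_j=\Big(\tau^{|T|}\prod_{i\in T}z_{ij}\Big)_{T\subseteq I,\ |T|\ge2\text{ even}}.$$

Fix a deterministic set $I$. The $\Phi_j$ are then independent and centered, with $\|\Phi_j\|^2\le e^t$. Put $b=e^{t/2}\tau^2$. For every unit vector $v$ and every $h\ge2$,
$$\|\langle v,\Phi_j\rangle\|_{L^h}\le hb. \tag{B.3}$$
If $h\tau^2\le1$, this follows from (E4), because every $|T|\ge2$. Otherwise it follows from $\|\Phi_j\|\le e^{t/2}$.

Let $V_j$ be the partial sums of the $\Phi_j$. Then
$$\|V_j\|^2\le pe^t+2\sum_{l\le j}\langle V_{l-1},\Phi_l\rangle.$$
Stop the martingale on the right when $\|V_j\|$ first exceeds a level $y\ge\sqrt{2pe^t}$. If that happens, the stopped martingale ends above $y^2/4$. By (B.3), its increments have conditional $L^h$ norm at most $hby$. Applying (E5) gives, for all $\omega>0$,
$$P\Big\{\Big\|\sum_j\Phi_j\Big\|>C\big(\sqrt{pe^t}+b\sqrt{p\omega}+b\omega\big)\Big\}\le e^{-\omega}.$$
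Take a union bound over the at most $N^n$ sets $I$ and integrate the tail. The total variation distance is then at most
$$\frac Cp\big(\sqrt{pe^t}+b\sqrt{pnL}+bnL\big)=Ce^{t/2}\Big(\frac1{\sqrt p}+t\sqrt{\frac L{np}}+\frac{tL}p\Big)\le\frac{Ce^t}{\sqrt{d_1}}.\qquad∎$$

## C Statements of Existing Results

**(E1) SAS estimation** (HGC, Theorem 1 and the Lasso lemma in their supplement). Suppose Assumption 1 holds, with $m$ random labels among $N$ records, $s\log(p+q)=o(m)$ and $p\log p=o(N)$. Take the two penalties to be sufficiently large multiples of $\sqrt{\log(p+q)/m}$ and $\sqrt{\log p/N}$. Then
$$\|\hat\gamma-\gamma_0\|+\|\hat\beta-\beta_0\|=O_p\big(\sqrt{s\log(p+q)/m}+\sqrt{p\log p/N}\big).$$

**(E2) Bilinear forms.** If $X,X'$ are independent with sub-Gaussian norm at most $M$, then $\|X^\top AX'\|_{L^h}\le Ch\|A\|_F$ for $h\ge2$. Indeed, conditioning on $X'$ gives the bound $C\sqrt h\,\big\|\|AX'\|\big\|_{L^h}$. Minkowski's inequality over the rows of $A$ bounds the last norm by $C\sqrt h\|A\|_F$.

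**(E3) Davis's inequality** (Davis, 1970). A real martingale satisfies
$$E|Z_n-Z_0|\le C\,E\Big\{\sum_{i\le n}(Z_i-Z_{i-1})^2\Big\}^{1/2}.$$

**(E4) Hypercontractivity** (O'Donnell, 2014, Chapters 9–10). For independent uniform signs $z_i$ and $h\ge2$,
$$\Big\|\sum_Tc_T\prod_{i\in T}z_i\Big\|_{L^h}^2\le\sum_T(h-1)^{|T|}c_T^2.$$

**(E5) Martingale Bernstein inequality** (Wainwright, 2019, Theorem 2.19). Suppose martingale differences $D_1,\dots,D_p$ have conditional $L^h$ norm at most $hb$ for all $h\ge2$. Then, for all $\omega>0$,
$$P\Big\{\sum_jD_j>Cb(\sqrt{p\omega}+\omega)\Big\}\le e^{-\omega}.$$
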